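# A Short Proof of the Uniform Error Bound for Switched System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns the error bound of Massucci, Lauer and Gilson on which structural risk minimization for switched systems is based. That bound assumes stationary β-mixing data with bounded outputs, and holds for clipped linear submodels, uniformly over a finite range of numbers of modes and a finite grid of parameter radii. We give a short, self-contained proof that keeps all its constants. No independent blocks or couplings are constructed: Hoeffding's lemma is applied directly along the observed sequence, and the dependence is collected in one random variable shared by all model classes. Under the same assumptions, the argument also reduces the loss of confidence due to mixing. With $\mu$ effective data points and $N$ model classes, the factor multiplying the mixing coefficient is of order $\sqrt{\mu\log(4N/\eta)}$ instead of $N\mu$, where $\eta$ is the remaining failure probability.

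## I. INTRODUCTION

A switched system moves between several linear modes according to a signal that is not observed. To identify it, one must decide how many modes the model should have. Massucci, Lauer and Gilson [1] make this choice by minimizing an upper bound on the prediction error. Their main result, Theorem 4 in [1], provides such a bound for one stationary β-mixing trajectory with bounded outputs. It is valid simultaneously for all candidate numbers of modes and all radii in a finite grid.

The proof in [1] is a union bound over a result assembled from three earlier ones. The first is the Rademacher bound for mixing data of Mohri and Rostamizadeh [2]. To obtain it, the sample is split into odd and even blocks, which are exchanged for independent blocks by Yu's lemma [3]. McDiarmid's inequality [4] is then applied to the uniform deviation and to the empirical complexity, and the complexity of blocks is reduced to that of single points. The second result decomposes the complexity of the switching loss over the modes [5], and the third bounds the complexity of linear classes [6]. The later bounds in [7] retain the mixing term of [2]. Subsamples of spaced points can replace blocks, as in [8] and, for quantized models, in [9], but these are again compared with independent samples. Bounds without mixing coefficients are stated in [10]; they are not data-dependent and thus do not contain the result of [1].¹

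In this paper, we show that the passage to independent data can be omitted. If the proof of McDiarmid's inequality is run on a dependent sequence, each step incurs a bias bounded by a total variation distance. This distance does not depend on the function under study, so a single random variable controls the bias for all subsamples, all model classes and the empirical complexity. The theorem then follows from one Chernoff bound per class and one use of Markov's inequality. Every ingredient, including Hoeffding's lemma, symmetrization and contraction, is proved below.

The individual devices have precedents. The telescoping martingale is that of [4], and it was developed for dependent variables with worst-case mixing coefficients in [11]. Handling dependent subsamples through the convexity of the exponential is due to Hoeffding [12, Sect. 5]. The closest idea to our treatment of dependence is that of Agarwal and Duchi [13], who split the error of online algorithms into interleaved martingales and total variation terms. Our contraction step is the argument of Meir and Zhang [14] in the vector form of Maurer [15], with an elementary inequality in place of Khintchine's. The contribution here is their combination into a direct proof, together with the smaller mixing term that it yields.

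*Paper organization:* Section II fixes the setting. Section III proves two lemmas and derives from them an estimate for one model class. Section IV deduces the uniform bound and relates it to model selection. Section V compares the two mixing terms numerically, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Upright bold letters denote finite sequences. The symbols $\sigma_i$ and $\tau_{ij}$ stand for independent uniform signs in $\{-1,+1\}$, independent of all other variables.

¹ We do not use [10]. Theorem 1 of its arXiv version needs some restriction on the dependence: it fails for large $n$ when $Z_1=\dots=Z_n$ is a single fair coin and the function is the sample mean.

## II. GENERAL FRAMEWORK

The data are $n$ consecutive terms $Z_1,\dots,Z_n$ of a stationary process $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, with values in $\mathcal Z=\mathbb R^d\times[-M,M]$, $M>0$, and marginal law $\rho$. For a switched ARX system, $Y_t$ is the output and $X_t$ collects lagged inputs and outputs. We use neither this structure nor any moment condition on $X_t$.

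A model with $C$ modes and radius $R$ is an element of
$$
\mathcal W_{C,R}=\{w=(w_1,\dots,w_C)\in(\mathbb R^d)^C:\ \|w_j\|\le R \text{ for all } j\in[C]\}.
$$
Let $\bar t=\max\{-M,\min\{M,t\}\}$ denote clipping. For a fixed $p\ge1$ (the values used in [1] are $1$ and $2$), the loss of $w$ at $z=(x,y)$ is
$$
\ell_w(z)=\min_{j\in[C]}\big|y-\overline{w_j^Tx}\big|^p\in[0,B],\qquad B=(2M)^p .
$$
The risk and the empirical risk are
$$
L(w)=\int\ell_w\,d\rho,\qquad \hat L_n(w)=\frac1n\sum_{t=1}^n\ell_w(Z_t).
$$
These are the risks of the clipped model $\bar f$ in [1].

**Definition 1** (Mixing coefficients). For $k\ge1$,
$$
\beta(k)=\mathbb E\sup_{A\in\sigma(Z_t,\,t\ge k)}\big|\mathbb P(A\mid Z_t,\ t\le0)-\mathbb P(A)\big|.
$$
The sequence $\beta(k)$ is nonincreasing, and the process is called β-mixing if it tends to zero.

Throughout, $n=2\mu a$ for positive integers $\mu$ and $a$. The complexity term of [1] is
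$$
\Gamma(C,R)=\frac{2p(2M)^{p-1}CR}{\mu}\sqrt{\sum_{i=1}^{\mu}\|X_{2a(i-1)+1}\|^2}. \tag{1}
$$

## III. ERROR BOUNDS FOR SWITCHED SYSTEM IDENTIFICATION

We first work with a single class $\mathcal W=\mathcal W_{C,R}$. Section III-A recalls two classical facts, Sect. III-B deals with the switching loss and Sect. III-C with the dependence. They are combined in Sect. III-D.

### A. Preliminaries

Let $h_w=\ell_w/B$, which takes values in $[0,1]$. For $\mathbf z\in\mathcal Z^\mu$, define
$$
\Phi(\mathbf z)=\sup_{w\in\mathcal W}\sum_{i=1}^\mu\Big(\int h_w\,d\rho-h_w(z_i)\Big),\qquad
\Psi(\mathbf z)=\mathbb E_\sigma\sup_{w\in\mathcal W}\sum_{i=1}^\mu\sigma_ih_w(z_i).
$$
The expressions under the suprema are continuous in $w$, so $\Phi$ and $\Psi$ are measurable. Both have *unit differences*: they vary by at most $1$ when one $z_i$ is changed.

Let $\mathbf T$ and $\mathbf T'$ be independent with law $\rho^{\otimes\mu}$. Exchanging $T_i$ and $T_i'$ preserves their joint law, which gives the usual symmetrization inequality
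$$
\begin{aligned}
\mathbb E\Phi(\mathbf T)&\le\mathbb E\sup_w\sum_i\big(h_w(T_i')-h_w(T_i)\big)\\
&=\mathbb E\sup_w\sum_i\sigma_i\big(h_w(T_i')-h_w(T_i)\big)\le2\,\mathbb E\Psi(\mathbf T).
\end{aligned}\tag{2}
$$

The second fact is Hoeffding's lemma [12]: if $U$ takes values in an interval of length $1$, then
$$
\mathbb E\,e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/8}\qquad(\lambda\ge0). \tag{3}
$$
Indeed, the logarithm of the left-hand side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a law carried by that interval, and so is at most $1/4$.

### B. Bounds for the Switching Loss

The minimum over the modes, the power $p$ and the clipping can be removed in a single step.

**Lemma 1.** *For all $\mathbf z=((x_i,y_i))_{i\in[\mu]}\in\mathcal Z^\mu$,*
$$
\Psi(\mathbf z)\le\frac{p}{2M}\,CR\sqrt{\sum_{i=1}^\mu\|x_i\|^2}.
$$

*Proof:* Let $\gamma=p/(2M)$ and $\xi_i(w)=\gamma\sum_{j}\tau_{ij}w_j^Tx_i$. The map $t\mapsto|y_i-\bar t|^p/B$ is $\gamma$-Lipschitz. Also, $|c_k|=|\mathbb E\,\tau_{ik}\sum_j\tau_{ij}c_j|\le\mathbb E|\sum_j\tau_{ij}c_j|$ for any reals $c_1,\dots,c_C$ and any $k$. Hence, for $w,v\in\mathcal W$,
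$$
h_w(z_i)-h_v(z_i)\le\gamma\max_j|(w_j-v_j)^Tx_i|\le\mathbb E_\tau|\xi_i(w)-\xi_i(v)|.
$$
For any bounded function $A$ on $\mathcal W$, it follows that
$$
\begin{aligned}
\mathbb E_{\sigma_i}\sup_w\big[A(w)+\sigma_ih_w(z_i)\big]
&=\tfrac12\sup_{w,v}\big[A(w)+A(v)+h_w(z_i)-h_v(z_i)\big]\\
&\le\tfrac12\,\mathbb E_\tau\sup_{w,v}\big[A(w)+A(v)+|\xi_i(w)-\xi_i(v)|\big]\\
&=\mathbb E_\tau\sup_w\big[A(w)+\xi_i(w)\big].
\end{aligned}
$$
In the last step, the absolute value is dropped by the symmetry between $w$ and $v$, and we use that $-\xi_i$ has the same law as $\xi_i$.

Apply this for $i=1,\dots,\mu$ in turn, with $A$ the sum of the other terms and their signs held fixed. Each $\sigma_ih_w(z_i)$ is thereby replaced by $\xi_i(w)$, and
$$
\Psi(\mathbf z)\le\mathbb E_\tau\sup_w\sum_i\xi_i(w)
=\gamma R\sum_{j=1}^C\mathbb E_\tau\Big\|\sum_i\tau_{ij}x_i\Big\|
\le\gamma CR\sqrt{\sum_i\|x_i\|^2},
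$$
since $\mathbb E_\tau\|\sum_i\tau_{ij}x_i\|^2=\sum_i\|x_i\|^2$. ∎

### C. Bounds for Dependent Data

Let $\mathbf S=(S_1,\dots,S_\mu)$ be any random sequence in $\mathcal Z$, and let $Q_i$ be the conditional law of $S_i$ given $S_1,\dots,S_{i-1}$. Define
$$
\Delta_i=\sup_{A}|Q_i(A)-\rho(A)|,\qquad D(\mathbf S)=\sum_{i=1}^\mu\Delta_i .
$$
The supremum is over Borel sets. It can be restricted to a countable generating algebra, so $\Delta_i$ is a measurable function of $S_1,\dots,S_{i-1}$.

**Lemma 2.** *If $g:\mathcal Z^\mu\to\mathbb R$ is measurable and has unit differences, then, for all $\lambda\ge0$,*
$$
\mathbb E\exp\Big(\lambda\big[g(\mathbf S)-\mathbb Eg(\mathbf T)-D(\mathbf S)\big]\Big)\le e^{\mu\lambda^2/8}.
$$

The centering is the expectation under the product law, and the correction $D(\mathbf S)$ does not involve $g$.

*Proof:* Let $g_i$ be the expectation of $g(S_1,\dots,S_i,T_{i+1},\dots,T_\mu)$ with respect to the $T$'s alone, with $\mathbf T$ independent of $\mathbf S$. Then $g_0=\mathbb Eg(\mathbf T)$ and $g_\mu=g(\mathbf S)$.

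Given $S_1,\dots,S_{i-1}$, we have $g_i=u(S_i)$ and $g_{i-1}=\int u\,d\rho$, for a function $u$ with values in an interval of length $1$. Integrating over the level sets of $u$ gives $\int u\,dQ_i-\int u\,d\rho\le\Delta_i$. Therefore
$$
g_i-g_{i-1}-\Delta_i\le u(S_i)-\int u\,dQ_i ,
$$
and (3) yields
$$
\mathbb E\big[e^{\lambda(g_i-g_{i-1}-\Delta_i)}\mid S_1,\dots,S_{i-1}\big]\le e^{\lambda^2/8}.
$$
Applying this for $i=\mu,\dots,1$ proves the claim. ∎

### D. Bounds for a Fixed Model Class

Partition the data into the $2a$ interleaved subsamples
$$
\mathbf S^r=(Z_{2a(i-1)+r})_{i\in[\mu]},\qquad r\in[2a].
$$
For each of them, $\Delta_1=0$ by stationarity. For $i\ge2$, the variables preceding $S^r_i$ in the subsample lie at least $2a$ time steps before it. Conditioning on these variables, rather than on the whole past up to that lag, can only reduce the expected total variation distance, by Jensen's inequality. Hence $\mathbb E\Delta_i\le\beta(2a)$, and the nonnegative variable
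$$
D=\frac1{6a}\sum_{r=1}^{2a}D(\mathbf S^r)+\frac23D(\mathbf S^1)
\quad\text{satisfies}\quad
\mathbb ED\le(\mu-1)\beta(2a). \tag{4}
$$
Note that $D$ depends on neither $C$ nor $R$.

**Proposition 1.** *In the setting of Sect. II, for all $C$, $R$ and $\epsilon>0$,*
$$
\mathbb P\Big\{D\le\tfrac1\epsilon\ \text{ and }\ \exists w\in\mathcal W_{C,R},\ L(w)>\hat L_n(w)+\Gamma(C,R)+B\epsilon\Big\}\le4e^{-2\mu\epsilon^2/9}.
$$

*Proof:* With the same weights as in (4), which sum to $1$, set
$$
G=\frac1{6a}\sum_{r=1}^{2a}\big[\Phi(\mathbf S^r)-\mathbb E\Phi(\mathbf T)\big]+\frac23\big[\mathbb E\Psi(\mathbf T)-\Psi(\mathbf S^1)\big].
$$
For every $w\in\mathcal W_{C,R}$, the definition of $\Phi$, then (2), then Lemma 1 give
$$
\frac\mu B\big(L(w)-\hat L_n(w)\big)\le\frac1{2a}\sum_{r=1}^{2a}\Phi(\mathbf S^r)\le3G+2\Psi(\mathbf S^1)\le3G+\frac\mu B\,\Gamma(C,R).
$$
The event in the statement thus implies $G-D>\mu\epsilon/3-1/\epsilon$.

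Now $G-D$ is a convex combination of variables to which Lemma 2 applies, with $g=\Phi$ or $g=-\Psi$. By convexity of the exponential, $\mathbb Ee^{\lambda(G-D)}\le e^{\mu\lambda^2/8}$ for all $\lambda\ge0$. Chernoff's bound with $\lambda=4\epsilon/3$ shows that the event has probability at most
$$
\exp\Big(\frac{\mu\lambda^2}8-\frac{\lambda\mu\epsilon}3+\frac\lambda\epsilon\Big)=e^{4/3}e^{-2\mu\epsilon^2/9},
$$
and $e^{4/3}<4$. ∎

## IV. MODEL SELECTION

Since the number of modes and the radius are chosen from the data, the bound must cover all candidate classes at once. We obtain this in Sect. IV-A and describe its use in Sect. IV-B.

### A. Uniform Bounds

Fix a maximal number of modes $\overline C$ and a grid of radii $R_1,\dots,R_K$ with largest element $R_{\max}$. For $w\in\mathcal W_{C,R_{\max}}$, let
$$
\tilde R_w=\min\{R_k:\ R_k\ge\max_j\|w_j\|\}.
$$

**Theorem 1** (Uniform bound). *Let $(Z_t)$ be stationary with values in $\mathbb R^d\times[-M,M]$, and let $p\ge1$ and $n=2\mu a$. For $\eta\in(0,1)$, set*
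$$
\epsilon=3\sqrt{\frac{\log(\overline CK)+\log\frac4\eta}{2\mu}}.
$$
*Then, with probability at least $1-\eta-\min\{1,\epsilon\}(\mu-1)\beta(2a)$, for all $C\in[\overline C]$ and all $w\in\mathcal W_{C,R_{\max}}$,*
$$
L(w)\le\hat L_n(w)+\frac{2p(2M)^{p-1}C\tilde R_w}{\mu}\sqrt{\sum_{i=1}^\mu\|X_{2a(i-1)+1}\|^2}+(2M)^p\epsilon. \tag{5}
$$

*Proof:* If $\epsilon\ge1$, then (5) always holds because $L(w)\le B$. Assume $\epsilon<1$. Every $w\in\mathcal W_{C,R_{\max}}$ belongs to $\mathcal W_{C,\tilde R_w}$. So, if (5) fails, either $D>1/\epsilon$ or the event of Proposition 1 occurs for one of the $\overline CK$ pairs $(C,R_k)$. By Markov's inequality, (4) and Proposition 1, this has probability at most
$$
\epsilon(\mu-1)\beta(2a)+4\overline CKe^{-2\mu\epsilon^2/9}=\epsilon(\mu-1)\beta(2a)+\eta.\qquad∎
$$

**Corollary 1** (Theorem 4 of [1]). *Under the assumptions of Theorem 1, let $\delta\in(0,1)$ be such that*
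$$
\delta'=\delta-4\overline CK(\mu-1)\beta(a)>0 .
$$
*Then, with probability at least $1-\delta$, inequality (5) holds for all $C\in[\overline C]$ and all $w\in\mathcal W_{C,R_{\max}}$, with last term*
$$
3(2M)^p\sqrt{\frac{\log(\overline CK)+\log\frac4{\delta'}}{2\mu}}.
$$

*Proof:* Take $\eta=\delta'$ in Theorem 1 and use $\beta(2a)\le\beta(a)$. ∎

The case $\overline C=K=1$ of Theorem 1 is not needed for the fixed-class bound, Theorem 3 of [1]: the same three lines, applied to a single class $\mathcal W_{C,R}$, prove it directly.

### B. Consequence for the Selection Rule

Suppose that an identification algorithm returns a model $\hat w_C\in\mathcal W_{C,R_{\max}}$ for each $C\in[\overline C]$. The rule of [1] selects a minimizer $\hat C$ of
$$
J(C)=\hat L_n(\hat w_C)+\Gamma(C,\tilde R_{\hat w_C}).
$$
On the event of Theorem 1, the selected model satisfies
$$
L(\hat w_{\hat C})\le\min_{C\in[\overline C]}J(C)+(2M)^p\epsilon .
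$$
The rule and the bound are the same as in [1], while the guaranteed probability is larger. The mixing term $4\overline CK(\mu-1)\beta(a)$ is replaced by a quantity no larger than
$$
3\sqrt{\frac\mu2\log\frac{4\overline CK}{\eta}}\ \beta(2a).
$$

## V. NUMERICAL EXAMPLE

Take $n=400\,000$, $a=2$ and $\overline C=10$ as in the experiment of [1], so that $\mu=10^5$. Choose $K=10$ and $\eta=0.025$, which gives $\epsilon\approx0.0209$.

To guarantee (5) with probability $0.95$, Theorem 4 of [1] requires $\beta(2)$ to be at most about $6.3\times10^{-10}$. Theorem 1 requires only that $\beta(4)$ be at most about $1.2\times10^{-5}$. These figures compare the two sufficient conditions; we do not claim that the system simulated in [1] satisfies either of them.

## VI. CONCLUSIONS

For stationary β-mixing data with bounded outputs, the uniform error bound of [1] follows from symmetrization, one contraction step and Hoeffding's lemma applied along the observed sequence. Since the dependence enters through a single variable common to all classes, its cost is paid once, outside the union bound.

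The complexity term (1) is unchanged, and still involves the effective sample size $\mu$ rather than $n$. A numerical guarantee for a given switched system also still requires an upper bound on its mixing coefficients, which this paper does not provide.

## REFERENCES

[1] L. Massucci, F. Lauer, and M. Gilson, "Structural risk minimization for switched system identification," in *Proc. 59th IEEE Conference on Decision and Control*, 2020, hal-02942279.

[2] M. Mohri and A. Rostamizadeh, "Rademacher complexity bounds for non-i.i.d. processes," in *Advances in Neural Information Processing Systems 21*, 2008, pp. 1097–1104.

[3] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *The Annals of Probability*, vol. 22, no. 1, pp. 94–116, 1994.

[4] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

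[5] F. Lauer, "Error bounds for piecewise smooth and switching regression," *IEEE Transactions on Neural Networks and Learning Systems*, 2020, arXiv:1707.07938.

[6] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *Journal of Machine Learning Research*, vol. 3, pp. 463–482, 2002.

[7] L. Massucci, F. Lauer, and M. Gilson, "A statistical learning perspective on switched linear system identification," *Automatica*, vol. 145, 110532, 2022.

[8] V. Kuznetsov and M. Mohri, "Generalization bounds for non-stationary mixing processes," *Machine Learning*, vol. 106, pp. 93–117, 2017.

[9] A. Metakalard, F. Lauer, K. Colin, and M. Gilson, "Uniform error bounds for quantized dynamical models," arXiv:2602.15586, 2026.

[10] F. Lauer, "Uniform risk bounds for learning with dependent data sequences," arXiv:2303.11650, 2023.

[11] L. Kontorovich and K. Ramanan, "Concentration inequalities for dependent random variables via the martingale method," *The Annals of Probability*, vol. 36, no. 6, pp. 2126–2158, 2008.

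[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[13] A. Agarwal and J. C. Duchi, "The generalization ability of online algorithms for dependent data," *IEEE Transactions on Information Theory*, vol. 59, no. 1, pp. 573–587, 2013.

[14] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, vol. 4, pp. 839–860, 2003.

[15] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016, arXiv:1605.00251.
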